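# Cyclic Primal-Dual Coordinate Updates: Counterexamples and a Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow, Wu, and Yin proved that cyclic coordinate updates of a nonexpansive operator converge with step sizes $k^{-1/2}$. They conjectured that fixed step sizes suffice when the operator comes from a primal-dual method for an optimization problem.

We disprove this conjecture with a convex problem that has one primal variable, two dual variables, and a unique solution. For every fixed step size in $(0,1]$, all primal and dual step sizes, and every fixed ordering, the primal-dual iterates fail to converge from almost every starting point. A variant fails almost surely under random shuffling.

We then determine, up to a constant factor, how fast nonincreasing step sizes must decay in finite dimension. If they are nonsummable and eventually below a small multiple of $(\log k/k)^{1/3}$, the residual tends to zero for every nonexpansive operator with a fixed point, and the iterates converge if that point is unique. If they tend to zero but stay above a large multiple, one smooth convex problem in two variables has an open set of starting points from which the residual tends to infinity. This holds under the natural ordering and, with high probability, under shuffling.

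## 1. Introduction

Coordinate update algorithms replace one application of an operator by a sequence of cheap updates, each changing one block of variables. Applied to primal-dual splitting [2, 6, 19], they handle nonsmooth coupling terms that coordinate descent cannot. With independently sampled coordinates, suitable fixed step sizes are known to work [5, 8].

Chow, Wu, and Yin [4] analyzed cyclic selection. They proved convergence with step sizes $\alpha_k=k^{-1/2}$, and with a small fixed step size under quasi-strong monotonicity. Peng and Xu [11] relaxed the first rule. The condition behind this line of analysis is $\sum_k\alpha_k^3<\infty$; see (2.5) below. Yet the experiments in [4] all converged with $\alpha_k=1$, and [4, Section 1.2] conjectures that primal-dual operators need no decreasing step sizes.

Other cyclic methods are known to fail. Examples include cyclic coordinate minimization [12, 1] and three-block ADMM [3], although random permutation restores convergence in expectation for the latter on linear systems [15]. Cyclic coordinate descent can also be much slower than its randomized version [16]. On the positive side, cyclic methods with extrapolation or delayed operator values solve monotone variational inequalities [14, 20]. These results concern different iterations and do not decide the conjecture.

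We show that the conjecture is false. Moreover, for problems with a unique solution, the primal-dual structure does not improve the order of the admissible step sizes.

### 1.1. Problem formulation

We seek a point of $\operatorname{zer}(S)=\{z:Sz=0\}$, where $S:\mathbb R^n\to\mathbb R^n$. For a symmetric positive definite matrix $M$, write $\langle z,z'\rangle=z^\top Mz'$ and $\|z\|^2=\langle z,z\rangle$. The Euclidean norm and inner product are written $|z|$ and $z\cdot z'$.

**Assumption 1.** $\operatorname{zer}(S)\neq\emptyset$, and $I-S$ is nonexpansive under $\|\cdot\|$.

Our examples are convex problems
$$\operatorname*{minimize}_x\ f(Ax). \tag{1.1}$$
For these, $z=(x,s)$ and $S=I-T$, where $T$ is the primal-dual operator of [4, (3.17)] with parameters $\eta,\gamma>0$:
$$T(x,s)=\Big(x-\eta A^\top s,\ \operatorname{prox}_{\gamma f^*}\big(s+\gamma Ax-2\gamma\eta AA^\top s\big)\Big). \tag{1.2}$$

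### 1.2. Contributions

1. **Fixed step sizes fail** (Theorem 3.4). We give a problem (1.1) with $A\in\mathbb R^{2\times1}$ and a unique primal-dual solution. For all $\eta,\gamma>0$, all fixed $\alpha\in(0,1]$, and all fixed orderings, the algorithm converges only from a null set of starting points. A second problem does the same under shuffling.

2. **Slowly decreasing step sizes fail** (Theorem 3.7). We give one problem with $A\in\mathbb R^{4\times2}$, $f\in C^\infty$, and a unique solution. For any $\eta\gamma<1$ there is a $\Gamma$ such that every nonincreasing sequence eventually satisfying $\Gamma(\log k/k)^{1/3}\le\alpha_k\le1/\Gamma$ gives $\|Sz^k\|\to\infty$ from an open set of starting points. This holds for the natural ordering and, with high probability, for shuffling.

3. **This order is sharp** (Theorem 4.4). Under Assumption 1, nonincreasing nonsummable step sizes eventually below $\varepsilon(\log k/k)^{1/3}$ give $Sz^k\to0$ for all orderings. The iterates converge if the solution is unique. The constant $\varepsilon$ depends only on $n$ and the condition number of $M$. These step sizes need not be cube-summable.

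The examples rest on one effect. Suppose that the iterates rotate by an angle of order $\alpha\theta$ per epoch. Nonexpansiveness forces a relative loss of only $\alpha\theta^2$ in the radius, while updating the coordinates in sequence can produce a gain of order $\alpha^2\theta$. Rotations with $\theta\ll\alpha$ are then unstable. The main work is to fit arbitrarily slow rotations into one convex problem of fixed dimension.

### 1.3. Algorithm

Split the coordinates into $m$ blocks. Let $S_iz$ agree with $Sz$ on block $i$ and vanish elsewhere.

**Algorithm 1** (cyclic coordinate update [4]). Given $z^1$, for each epoch $k=1,2,\dots$ choose $\alpha_k\in(0,1]$ and a permutation $(i_1,\dots,i_m)$, and set
$$z^{k+1}=(I-\alpha_kS_{i_m})\cdots(I-\alpha_kS_{i_1})z^k .$$

A *fixed* ordering uses the same permutation in every epoch. This includes shuffling once and sorting by Lipschitz constants. The *natural* ordering is $(1,\dots,m)$. The *shuffled* rule draws independent uniform permutations. In our examples every block is one scalar coordinate.

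### 1.4. Organization

Section 2 collects basic estimates. Section 3 constructs the examples, and Section 4 proves the matching convergence theorem. Section 5 concludes.

## 2. Background

The operator (1.2) is a proximal-point step in a suitable metric [9]. If $(x',s')=Tz$, then
$$MSz=(A^\top s',\ y-Ax'),\qquad M=\begin{pmatrix}I/\eta&-A^\top\\-A&I/\gamma\end{pmatrix},$$
where $y=(s-s')/\gamma+A(2x'-x)\in\partial f^*(s')$. When $\eta\gamma\|A\|_2^2<1$, the matrix $M$ is positive definite and $T$ is firmly nonexpansive under $\|\cdot\|$. The full update then converges whenever $T$ has a fixed point. We also obtain
$$\langle Sz,z\rangle\ge\langle Sz,Tz\rangle=y\cdot s'. \tag{2.1}$$

### 2.1. Notation and preliminaries

Assumption 1 gives
$$\langle Sz-Sz',z-z'\rangle\ge\tfrac12\|Sz-Sz'\|^2. \tag{2.2}$$
Let $z^+$ be the result of one epoch from $z$ with step size $\alpha$. The following is a form of [4, Lemmas 3.1 and 3.8].

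**Lemma 2.1.** *Under Assumption 1, $z^+=z-\alpha(Sz+e)$ with $\|e\|\le B\alpha\|Sz\|$. The constant $B\ge1$ depends only on $m$ and the condition number of $M$.*

*Proof.* Let $y^0=z,\dots,y^m=z^+$ be the inner iterates, and let $C$ bound the norms of the block projections. Since $S$ is 2-Lipschitz,
$$\|y^j-z\|\le(1+2C)\|y^{j-1}-z\|+C\alpha\|Sz\|.$$
Thus $\|y^j-z\|=O(\alpha\|Sz\|)$. Now use $e=\sum_j(S_{i_j}y^{j-1}-S_{i_j}z)$. ∎

**Lemma 2.2.** *Under Assumption 1, let $\alpha\le1/(8B)$, $z^*\in\operatorname{zer}(S)$, $g=Sz$, $g^+=Sz^+$, and $D=\langle g,z-z^*\rangle$. Then*
$$\|z^+-z^*\|\le\|z-z^*\|+B\alpha^2\|g\|, \tag{2.3}$$
$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\alpha D+2B\alpha^2\|g\|\|z-z^*\|, \tag{2.4}$$
$$\|z^+-z^*\|^2\le(1+4B^2\alpha^3)\|z-z^*\|^2-\tfrac\alpha2D, \tag{2.5}$$
$$\|g^+\|^2\le(1+4B^2\alpha^3)\|g\|^2-\tfrac1{2\alpha}\|g^+-g\|^2. \tag{2.6}$$

*Proof.* Nonexpansiveness of $I-\alpha S$ gives (2.3). By (2.2), $\|g\|^2\le2D$, so $\alpha^2\|g+e\|^2\le\alpha D$. Expanding the square gives (2.4). Its last term is at most $\alpha\|g\|^2/4+4B^2\alpha^3\|z-z^*\|^2$, which gives (2.5). For $\Delta=g^+-g$, (2.2) yields
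$$2\langle\Delta,g\rangle\le-\tfrac1\alpha\|\Delta\|^2+2\|\Delta\|\|e\|\le-\tfrac3{4\alpha}\|\Delta\|^2+4\alpha\|e\|^2 .$$
Adding $\|g\|^2+\|\Delta\|^2$ proves (2.6). ∎

## 3. Divergence results

In this section, $c$, $C$, and the constants in $O(\cdot)$ may depend on $\eta,\gamma$ and on the example. They do not depend on the step sizes or on the indices $i,j,k$.

Let $x\in\mathbb R^d$ and $s=(s_1,s_2)\in\mathbb R^d\times\mathbb R^d$. Put
$$Ax=\big(\tfrac35x,\tfrac45x\big),\qquad A_\perp\sigma=\big(\tfrac45\sigma,-\tfrac35\sigma\big),\qquad s=Aw+A_\perp\sigma .$$
Then $\|A\|_2=1$, and $(w,\sigma)$ are orthonormal coordinates for $s$. We use them only in the analysis. The algorithm updates the entries of $(x,s_1,s_2)$.

Write $u=(x,\sigma)$. Call a $C^1$ function $H(u)$ *admissible* if it is strictly convex in $x$, strictly concave in $\sigma$, $\nabla H(0)=0$, and $H(x,\sigma)/|\sigma|\to-\infty$ as $|\sigma|\to\infty$ for each $x$. Following the classical correspondence between saddle functions and convex functions [13, Section 33], define
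$$f(Ax+A_\perp y)=\max_\sigma\{y\cdot\sigma+H(x,\sigma)\}. \tag{3.1}$$
This $f$ is real-valued and convex. We also set $\mathcal D_H(u)=x\cdot\nabla_xH(u)-\sigma\cdot\nabla_\sigma H(u)$.

**Lemma 3.1.** *Let $H$ be admissible. The equations*
$$\hat x+\gamma^{-1}\nabla_xH(\hat u)=x+(\gamma^{-1}-2\eta)w,\qquad\hat\sigma-\gamma\nabla_\sigma H(\hat u)=\sigma \tag{3.2}$$
*have a unique solution $\hat u=(\hat x,\hat\sigma)$, which is Lipschitz in $z$. Moreover,*
$$Sz=\big(\eta w,\ A(w-P)-A_\perp Q\big),\qquad P=\nabla_xH(\hat u),\quad Q=\gamma\nabla_\sigma H(\hat u). \tag{3.3}$$
*We have $\operatorname{zer}(S)=\{0\}$, and $Sz^k\to0$ implies $z^k\to0$. If $\eta\gamma<1$, then $\langle Sz,z\rangle\ge\mathcal D_H(\hat u)$.*

*Proof.* The map $(\nabla_xH,-\nabla_\sigma H)$ is continuous and strictly monotone. Multiplying the two equations by $\gamma$ and $1/\gamma$ makes their left side strongly monotone. This gives existence, uniqueness, and the Lipschitz property.

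At $y=A\hat x-A_\perp\nabla_\sigma H(\hat u)$, the maximum defining $f$ is attained at $\hat\sigma$. Hence $s'=AP+A_\perp\hat\sigma\in\partial f(y)$. By (3.2), $s'+\gamma y$ is the argument of the proximal operator in (1.2), so $s'$ is its value. This proves (3.3). The last assertion follows from (2.1), since $y\cdot s'=\mathcal D_H(\hat u)$.

Clearly $S0=0$. If $Sz^k\to0$, then $w,P,Q\to0$. The ratio $\mathcal D_H(u)/|u|$ is at most $|\nabla H(u)|$, positive off the origin, and nondecreasing along rays. Thus $\hat u\to0$, and (3.2) gives $z^k\to0$. ∎

### 3.1. The effect of one epoch

For $\nu\in\{1,\dots,d\}$, *mode* $\nu$ consists of the $\nu$th entries of $x,s_1,s_2$. Write $u_\nu=(x_\nu,\sigma_\nu)$, and let $\nabla_\nu$ be the gradient in $u_\nu$. The *amplitude* of the mode is $\rho_\nu=|u_\nu|$. We drop $\nu$ from scalar quantities when only one mode is discussed.

Set $p=\frac9{25}$, $q=\frac{16}{25}$, and $\kappa=\frac{12}{25}$, so that $p+q=1$ and $pq=\kappa^2$. With $v=w-P$, the three updates of a mode have increments
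$$\begin{aligned}
x:&\quad\Delta x=-\alpha\eta(v+P),\\
s_1:&\quad\Delta w=-\alpha pv+\alpha\kappa Q,\qquad\Delta\sigma=-\alpha\kappa v+\alpha qQ,\\
s_2:&\quad\Delta w=-\alpha qv-\alpha\kappa Q,\qquad\Delta\sigma=\alpha\kappa v+\alpha pQ.
\end{aligned} \tag{3.4}$$
Put $\mu=1-\alpha\kappa^2\ge0.76$ and $\lambda=(1-\alpha p)(1-\alpha q)=1-\alpha\mu$.

A *$\delta$-envelope* for the mode in an epoch is a $\delta$-Lipschitz function $\varphi\ge0$ such that $|\nabla_\nu H(\hat u)|\le\varphi(|\hat u_\nu|)$ at all inner iterates, for every ordering.

**Lemma 3.2.** *There are $\delta,K_0>0$, depending only on $\eta,\gamma$, such that the following holds for every ordering and every mode with a $\delta$-envelope $\varphi$. Call the mode **settled** if $|w|\le K_0\varphi(\rho)$.*

*(a) A settled mode is still settled after the epoch. During the epoch it moves by $O(\alpha\varphi(\rho))$, and $|\hat u_\nu-u_\nu|=O(\varphi(\rho))$.*

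*(b) Any other mode moves by $O(\alpha|w|)$ and satisfies $|w^+|\le(1-0.7\alpha)|w|$.*

*Here $u_\nu,w,\rho$ are the values at the start of the epoch.*

*Proof.* At an inner iterate with values $w',\rho'$, equation (3.2) gives
$$|\nabla_\nu H(\hat u)|\le\varphi(\rho')+C\delta\big(|w'|+|\nabla_\nu H(\hat u)|\big).$$
For small $\delta$, therefore, $|P|+|Q|\le C(\varphi(\rho')+\delta|w'|)$. Applying this to the three updates in turn shows that the mode moves by $O(\alpha(|w|+\varphi(\rho)))$, and that $|P|+|Q|\le C(\varphi(\rho)+\delta|w|)$ throughout. Hence, with $C$ independent of $\delta$,
$$|w^+|\le\lambda|w|+C\alpha(\varphi(\rho)+\delta|w|),\qquad\varphi(\rho^+)\ge\varphi(\rho)-C\alpha\delta(|w|+\varphi(\rho)).$$
Take $K_0=50C$, and then take $\delta$ with $C\delta(K_0+1)\le0.01$. We get
$$|w^+|\le(1-0.7\alpha)\max\{|w|,K_0\varphi(\rho)\}.$$
In case (a) we also get $\varphi(\rho^+)\ge(1-0.01\alpha)\varphi(\rho)$, so the mode stays settled. The bound on $\hat u_\nu$ follows from (3.2). ∎

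We fix these $\delta$ and $K_0$. The next lemma shows that a settled mode grows wherever $H$ resembles a small multiple of $x\sigma$ of the appropriate sign.

**Lemma 3.3.** *Consider a fixed ordering or the shuffled rule. There are a sign $\varsigma$, equal to $+1$ for the natural and shuffled rules, a constant $c_0>0$, and functions $N_\alpha(x,\sigma,w)$ with the following properties.*

*(a) Where $|w|\le c_0\rho$, we have $c\rho\le N_\alpha\le C\rho$, and $N_\alpha$ is nonincreasing in $\alpha\in(0,1]$.*

*(b) For every $K$ there is $c_K>0$ as follows. Suppose that the mode has a $\delta$-envelope, is settled, and has $\rho>0$. Suppose that for some $0<\theta\le c_K\alpha$,*
$$\varphi(\rho)\le K\theta\rho,\qquad\big|\nabla_\nu H(\hat u)-\varsigma\theta(\hat\sigma,\hat x)\big|\le K\theta^2\rho \tag{3.5}$$
*at all inner iterates, for every ordering. Then, with expectation over the ordering of this epoch,*
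$$\mathbb E\,\frac1{N_\alpha(z^+)}\le\frac{1-c_K\alpha^2\theta}{N_\alpha(z)} . \tag{3.6}$$

*Proof.* First suppose that $P,Q$ are constant during the epoch. Composing the updates (3.4) gives the total increments
$$\begin{aligned}
\Delta w&=-\alpha\mu v-\alpha^2\kappa a_1Q,\\
\Delta\sigma&=\alpha(1+\alpha\kappa^2)Q+\alpha^2\kappa a_2v,\\
\Delta x&=-\alpha\eta(P+a_3v+\alpha\kappa a_4Q),
\end{aligned}$$
where $v$ is taken at the start of the epoch and the coefficients are as follows.

| ordering | $a_1$ | $a_2$ | $a_3$ | $a_4$ |
|---|---|---|---|---|
| $x,s_1,s_2$ | $q$ | $-p$ | $1$ | $0$ |
| $s_1,s_2,x$ | $q$ | $-p$ | $\lambda$ | $-\alpha q$ |
| $s_2,x,s_1$ | $-p$ | $q$ | $1-\alpha q$ | $-1$ |
| $x,s_2,s_1$ | $-p$ | $q$ | $1$ | $0$ |
| $s_2,s_1,x$ | $-p$ | $q$ | $\lambda$ | $\alpha p$ |
| $s_1,x,s_2$ | $q$ | $-p$ | $1-\alpha p$ | $1$ |

For shuffling, let $a_i$ be the column averages. Then $a_1=a_2=\frac7{50}$, $a_3\ge\frac13$, and $a_4=-\alpha a_1/3$. Define
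$$\xi=x-\frac{\eta a_3}\mu w,\qquad\zeta=\sigma+\frac{\alpha\kappa a_2}\mu w .$$
The terms containing $v$ cancel in expectation:
$$\mathbb E\Delta\xi=-\alpha\eta P+\alpha^2\eta\kappa\Big(\frac{a_1a_3}\mu-a_4\Big)Q,\qquad\mathbb E\Delta\zeta=\alpha\Big(1+\alpha\kappa^2-\frac{\alpha^2\kappa^2a_1a_2}\mu\Big)Q. \tag{3.7}$$
The first parenthesis equals $q/\mu$ in the first three rows and $-p/\mu$ in the last three. It is at least $7/150$ for shuffling. Let $\varsigma$ be its sign, and let $\beta_1$ be $\gamma\eta\kappa$ times its absolute value. Let $\beta_2$ be $\gamma$ times the second parenthesis. Both $\beta_i$ are smooth and positive for $\alpha\in[0,1]$.

For a small constant $\epsilon>0$, put
$$V=\beta_2\xi^2+\eta\zeta^2-2\varsigma\epsilon\alpha\xi\zeta,\qquad N_\alpha=e^{-C_0\alpha}\sqrt V .$$
If $|w|\le c_0\rho$ with $c_0$ small, then $V$ is comparable to $\rho^2$ and $|\partial_\alpha V|\le CV$. A large $C_0$ gives (a).

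Now assume (3.5), and allow constants to depend on $K$. By Lemma 3.2(a), throughout the epoch,
$$P=\varsigma\theta\sigma+O(\theta^2\rho),\qquad Q=\varsigma\gamma\theta x+O(\theta^2\rho),$$
where $x,\sigma$ are the initial values. Dropping these errors changes the outcome by $O(\alpha\theta^2\rho)$. The vector $Y=(\xi,\zeta)$ satisfies $Y=(x,\sigma)+O(\theta\rho)$ and $\Delta Y=O(\alpha\theta\rho)$. Thus (3.7) gives
$$\mathbb E\Delta Y=\alpha\theta F+O(\alpha\theta^2\rho),\qquad F=(\alpha\beta_1\xi-\varsigma\eta\zeta,\ \varsigma\beta_2\xi).$$
For small $\epsilon$, uniformly in $\alpha$,
$$\tfrac12\nabla_YV\cdot F=\alpha\big[\beta_2(\beta_1-\epsilon)\xi^2-\varsigma\epsilon\alpha\beta_1\xi\zeta+\epsilon\eta\zeta^2\big]\ge c\alpha V .$$
Consequently $t=\Delta V/V$ satisfies $\mathbb Et\ge c\alpha^2\theta-C\alpha\theta^2$ and $|t|\le C\alpha\theta$. Since $(1+t)^{-1/2}\le1-t/2+t^2$ for $|t|\le\frac12$, (3.6) follows when $c_K$ is small. ∎

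### 3.2. Fixed step size

Let $d=1$, $\rho=|u|$, and $\ell=\ell_0+\log(1+\rho^{-2})$. For $\omega\in\{0,1\}$, define
$$H_\omega(x,\sigma)=\vartheta(\rho)\,x\sigma+\frac{L}{\ell^2}(x^2-\sigma^2),\qquad\vartheta(\rho)=\frac{\cos(\omega\log\ell)}\ell, \tag{3.8}$$
with $H_\omega(0)=0$. We have $|\nabla\ell|\le2/\rho$ and $\nabla^2\ell=O(\rho^{-2})$. Off the origin, both $\partial_x^2H_\omega$ and $-\partial_\sigma^2H_\omega$ therefore equal
$$2L\ell^{-2}+O(\ell^{-2})+O(L\ell^{-3}),$$
with absolute constants. Fix absolute constants $L,\ell_0$ large enough to make them positive. Then
$$\nabla H_\omega=\vartheta(\rho)(\sigma,x)+O(\rho/\ell^2),\qquad\nabla^2H_\omega=O(1/\ell). \tag{3.9}$$
So $H_\omega$ is $C^1$, admissible, and real-analytic off the origin.

**Theorem 3.4.** *Let $\eta,\gamma>0$ and $\alpha_k\equiv\alpha\in(0,1]$ be arbitrary, and define $f$ by (3.1).*

*(a) For $H=H_1$ and any fixed ordering, the starting points for which $Sz^k\to0$ form a Lebesgue null set.*

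*(b) For $H=H_0$ and the shuffled rule, $\mathbb P(Sz^k\to0)=0$ for almost every starting point.*

*The same statements hold with "$z^k$ converges" in place of "$Sz^k\to0$."*

*Proof.* If $z^k$ converges, so do the inner iterates. Since $\alpha$ is fixed, the limit is a zero of $S$. By Lemma 3.1, it suffices to study the event $z^k\to0$.

Let $\varphi(\rho)=C\rho/\ell(\rho)$ for $\rho\le\rho_0$, and extend it as a constant beyond $\rho_0$. For small $\rho_0$, it is a $\delta$-envelope for every epoch starting in a small ball $U$ about the origin. We shrink $U$ as needed, depending on $\alpha$.

*Step 1: settled trajectories do not converge.* Suppose that a trajectory is nonzero and settled at time $k_1$, and stays in $U$ from then on. It remains settled. Within each epoch, both the amplitude and $|\hat u|$ equal $(1+O(1/\ell))\rho$. By (3.9), condition (3.5) holds with $\theta=|\vartheta(\rho)|$ and a fixed $K$ whenever
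$$\varsigma\cos(\omega\log\ell)\ge\tfrac12 . \tag{3.10}$$
Also $\theta\le c_K\alpha$ if $U$ is small.

In case (a), (3.10) holds on intervals of $\rho$ that accumulate at zero and whose endpoint ratios tend to infinity. While the amplitude is in such an interval, $N_\alpha$ increases. Since $N_\alpha$ is comparable to $\rho$, an interval with a large enough ratio cannot be crossed downward. Hence $z^k\not\to0$.

In case (b), (3.10) always holds. The process $1/N_\alpha(z^k)$, started at $k_1$ and stopped on leaving $U$, is a nonnegative supermartingale. It is almost surely bounded, so $z^k\not\to0$ almost surely on the event considered.

Take the union over $k_1$. In case (a), and almost surely in case (b), a trajectory tending to zero is eventually zero or eventually never settled. Put $\tau=1-0.7\alpha$. By Lemma 3.2(b), $|w^k|$ is then at most a multiple of $\tau^k$. Summing the remaining increments gives
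$$\sup_k\tau^{-k}|z^k|<\infty. \tag{3.11}$$

*Step 2: for each sequence of orderings, (3.11) holds only on a null set.* By (3.9), the Lipschitz constants of $P,Q$ are arbitrarily small near the origin. The $x$ update is a shear. Each of the other two updates changes one coordinate, with slope in that coordinate close to $1-\alpha p$ or $1-\alpha q$. For small $U$, an epoch therefore multiplies the volume of any compact subset of $U$ by at least
$$\lambda-0.1\alpha\ge\tau^2 .$$

Fix $k_1$ and $r$ smaller than the radius of $U$. Let $Z$ be the compact set of values of $z^{k_1}$ for which $|z^{k_1+i}|\le r\tau^i$ for all $i\ge0$. Then $\tau^{2i}\operatorname{vol}(Z)\le Cr^3\tau^{3i}$ for all $i$, so $Z$ is null.

It remains to pull $Z$ back to time 1. The left side of (3.2) is analytic off the origin and has an invertible Jacobian. Hence each coordinate update is analytic off the line $\{z:\hat u=0\}$, whose complement in $\mathbb R^3$ is connected. Its Jacobian determinant is nonzero near the origin, and thus nonzero almost everywhere. Preimages of null sets are therefore null.

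Every trajectory satisfying (3.11) meets $Z$ at some time $k_1$. This proves (a), and Fubini's theorem gives (b). ∎

*Remark 1.* The direct sum of the two problems fails under every fixed ordering and under shuffling. The full update converges on it from every starting point when $\eta\gamma<1$.

### 3.3. Slowly decreasing step sizes

When $\alpha_k\to0$, the rotation must slow down as the iterates grow. A rapid change of rotation speed requires curvature in $H$, and this curvature acts as a wall that stops the growth. We therefore use two modes. One waits at its wall while the other grows. Once the second is much larger, that wall can be removed with very little curvature, and the modes exchange roles.

Let $d=2$. Let $\pi$ be the projection of $\mathbb R$ onto $[-2,2]$. The function
$$\pi(x)\pi(\sigma)+2(|x|-2)_+-2(|\sigma|-2)_+$$
on $\mathbb R^2$ is Lipschitz, convex in $x$, and concave in $\sigma$. Let $W$ be its convolution with a smooth radial probability density supported in the unit disk. Then $W$ is smooth and convex-concave, $W=x\sigma$ on the unit disk, and
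$$|W(u)|\le C|u|,\qquad|\nabla W(u)|\le C\min\{|u|,1\},\qquad\mathcal D_W(u)\ge2|u|-C. \tag{3.12}$$

Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. For $j\ge1$, set
$$\theta_j=2^{-j},\qquad r_j=2^{5j^2},\qquad R_j=2^jr_j,\qquad b_j=2^{-5j}r_j .$$
Let $\nu(j)=1$ for odd $j$ and $\nu(j)=2$ for even $j$. With a large absolute constant $L$, define $H=\sum_{j\ge1}H^j$, where
$$H^j(u)=\theta_jr_j^2\,W\Big(\frac{u_{\nu(j)}}{r_j}\Big)\chi\Big(\frac{|u|}{R_j}\Big)+L\theta_jr_j\Big(\sqrt{R_j^2+|x|^2}-\sqrt{R_j^2+|\sigma|^2}\Big). \tag{3.13}$$

**Lemma 3.5.** *The function $H$ is admissible, the function $f$ in (3.1) is $C^\infty$, and $|Sz|\to\infty$ as $|z|\to\infty$.*

*Proof.* The Hessian of the first term of $H^j$ is $\theta_j\chi\nabla^2W$ plus a remainder. By (3.12), the remainder is $O(\theta_jr_j/R_j)$ and is supported in $|u|\le R_j$. On that ball, the Hessian of $\sqrt{R_j^2+|x|^2}$ is at least $I/(3R_j)$, and likewise in $\sigma$. For large $L$, each $H^j$ therefore has a positive definite $x$-Hessian and a negative definite $\sigma$-Hessian everywhere.

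On a bounded set, $H^j$ and each of its derivatives are $O(\theta_j)$. Hence $H$ is smooth, and $\nabla H(0)=0$.

For fixed $x$, concavity gives $\sum_{j\ne i}H^j(x,\sigma)\le C_x(1+|\sigma|)$, uniformly in $i$. Also $H^i(x,\sigma)/|\sigma|\to-L\theta_ir_i$, and $\theta_ir_i\to\infty$. Thus $H$ is admissible. The maximizer in (3.1) is smooth by the implicit function theorem, so $f$ is smooth.

Every $\mathcal D_{H^j}$ is nonnegative. For $|u|\ge R_i$ we get $\mathcal D_H(u)\ge\mathcal D_{H^i}(u)\ge L\theta_ir_i|u|/2$. Hence $|\nabla H(u)|\to\infty$ as $|u|\to\infty$. By (3.2) and (3.3), a bound on $Sz$ now gives bounds on $w$, $\hat u$, and $z$. ∎

Differentiating (3.13) gives
$$\nabla_\nu H^j(u)=\mathbf 1_{\nu=\nu(j)}\,\theta_j\chi\Big(\frac{|u|}{R_j}\Big)r_j\nabla W\Big(\frac{u_\nu}{r_j}\Big)+O\big(\theta_j\min\{\theta_j|u_\nu|,r_j\}\big). \tag{3.14}$$
For a large fixed $j_0$, the function
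$$\varphi(\rho)=C\Big(r_{j_0}+\sum_{j>j_0}\theta_j\min\{\rho,r_j\}\Big)$$
is therefore a $\delta$-envelope for both modes in every epoch. For large $i$,
$$\varphi(\rho)\le C\theta_i\rho\qquad\text{whenever }\rho\ge4^ir_{i-3}. \tag{3.15}$$

**Lemma 3.6.** *Let $\eta\gamma<1$, and use the natural or shuffled rule. There are constants $c_1,C_1,K_1,\alpha_*>0$ such that the following holds for all large $i$ when both modes are settled.*

*(a) If $\alpha\ge C_1\theta_i$ and*
$$\theta_ib_{i-2}\le\rho_{\nu(i)}\le r_i/2,\qquad2R_{i-2}\le|u|\le R_{i+2}/4,$$
*then mode $\nu(i)$ satisfies $\mathbb E[1/N_\alpha(z^+)]\le(1-c_1\alpha^2\theta_i)/N_\alpha(z)$.*

*(b) If $\alpha\le\alpha_*$, $\rho_{\nu(i-1)}\le r_i$, and $K_1r_i\le\|z\|\le2K_1r_i$, then $\|z^+\|\le\|z\|$.*

*Proof.* (a) Put $\nu=\nu(i)$ and $\rho=\rho_\nu$. We have $\rho\ge\theta_ib_{i-2}=2^{4i-15}r_{i-3}\ge4^ir_{i-3}$. Lemma 3.2 and (3.15) give $|\hat u_\nu-u_\nu|\le C\theta_i\rho$ and $|\hat u-u|\le C\theta_i|u|$. In particular, $|\hat u_\nu|\le r_i$ and $|\hat u|\ge R_{i-2}$.

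Sum (3.14) at $\hat u$. The terms with $j\le i-3$ contribute $O(r_{i-3})=O(\theta_i^2\rho)$. The remainders with $j\ge i-2$ also contribute $O(\theta_i^2\rho)$. The main terms vanish for $j=i-2$ and $j=i-1$. For $j\ge i$, the argument of $W$ lies in the unit disk. Hence
$$\nabla_\nu H(\hat u)=\theta(\hat u)(\hat\sigma_\nu,\hat x_\nu)+O(\theta_i^2\rho),\qquad\theta(u):=\sum_{j=i,i+2,\dots}\theta_j\chi(|u|/R_j).$$
Since $\chi(|u|/R_{i+2})=1$, we have $\theta_i/4\le\theta(u)\le2\theta_i$. Since $\chi(t)$ is Lipschitz in $\log t$, we have $\theta(\hat u)=\theta(u)+O(\theta_i^2)$. Lemma 3.3 applies with $\theta=\theta(u)$ and a fixed $K$.

(b) For fixed $K_1$, the quantities $|w|$, $|\hat u-u|$, and $\|Sz\|$ are $O(\varphi(|u|))=O(K_1\theta_ir_i)$. For large $i$, it follows that $|\hat u_{\nu(i)}|\ge(cK_1-2)r_i$ and $|\hat u|<R_i/2$. If $K_1$ is large, Lemma 3.1 and (3.12) give
$$\langle Sz,z\rangle\ge\mathcal D_{H^i}(\hat u)\ge\theta_ir_i^2\,\mathcal D_W(\hat u_{\nu(i)}/r_i)\ge\theta_ir_i^2 .$$
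By (2.4), $\|z^+\|^2-\|z\|^2\le-\alpha\theta_ir_i^2(1-CK_1^2\alpha)$, which is negative for small $\alpha$. ∎

**Theorem 3.7.** *Define $f$ by (3.1) and (3.13), and let $\eta\gamma<1$. There is a constant $\Gamma=\Gamma(\eta,\gamma)$ with the following property. Let $(\alpha_k)\subset(0,1]$ be a nonincreasing sequence with*
$$\Gamma\Big(\frac{\log k}k\Big)^{1/3}\le\alpha_k\le\frac1\Gamma\qquad\text{for all large }k. \tag{3.16}$$
*For every $\epsilon>0$ there is a nonempty open set of starting points from which $\|z^k\|\to\infty$ and $\|Sz^k\|\to\infty$. This holds surely under the natural ordering, and with probability at least $1-\epsilon$ under shuffling.*

*Proof.* Put $C_2=26/c_1$. Choose $\Gamma\ge\max\{1,1/\alpha_*\}$ with $\Gamma^3\log2>6C_1C_2$. Let (3.16) hold for $k\ge k_0\ge3$, and let $J$ be large. Start in the open set
$$r_{J-1}/2<\rho_\nu<r_{J-1},\qquad|w_\nu|<K_0\varphi(\rho_\nu),\qquad\nu=1,2 .$$
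Both modes stay settled forever.

*Stages.* We divide the run into stages $j=J,J+1,\dots$. Stage $j$ starts at a stopping time $T_j$ at which
$$\rho_{\nu(j-1)}\ge r_{j-1}/2,\qquad\rho_{\nu(j)}\ge b_{j-2},\qquad\|z\|\le2K_1r_{j+1}. \tag{3.17}$$
These conditions hold at $T_J=1$. The stage stops at the first $k\ge T_j$ at which either $\rho_{\nu(j)}\ge r_j/2$ or one of the following *failures* occurs:

- (F1) $\rho_{\nu(j-1)}<b_{j-1}$;
- (F2) $\rho_{\nu(j)}<\theta_jb_{j-2}$;
- (F3) $\sum_{T_j\le l<k}\alpha_l^2>C_2j2^j$.

This time is finite because $\sum\alpha_k^2=\infty$. If there is no failure, we call it $T_{j+1}$ and continue. By (3.15), an epoch within a stage changes each amplitude, and $\|z\|$, by a factor in $[\frac12,2]$. Moreover, $|w_\nu|\le c_0\rho_\nu$ up to and including the stopping time.

*The norm stays controlled.* For $k\le k_0$ we have $\|z^k\|\le C2^{k_0}r_{J-1}\le K_1r_{J+1}$. For later epochs of stage $j$, Lemma 3.6(b) with $i=j+1$ preserves the bound $\|z\|\le2K_1r_{j+1}$. Hence a stage that ends without failure delivers (3.17) for $j+1$. During stage $j$ we also have
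$$2R_{j-2}\le b_{j-1}\le|u|\le R_{j+1}/4. \tag{3.18}$$

*The step sizes stay large enough.* If epoch $k$ is executed in stage $j$, then (F3) has not occurred, so
$$k\alpha_k^2\le\sum_{l\le k}\alpha_l^2\le3C_2j2^j. \tag{3.19}$$
We claim that $\alpha_k\ge2C_1\theta_j$. For $k<k_0$ this holds because $J$ is large. If it failed for some $k\ge k_0$, then (3.16) would give $k\ge\alpha_k^{-3}\ge2^j$. Combining (3.16) and (3.19) would yield
$$\Gamma^3j\log2\le k\alpha_k^3\le6C_1C_2j,$$
contrary to the choice of $\Gamma$. The claim and (3.19) also show that stage $j$ has at most $Cj8^j$ epochs.

*Failures are unlikely.* Condition on the history at $T_j$. Let $N_k$ and $N_k'$ be the values of $N_{\alpha_k}$ at $z^k$ for modes $\nu(j)$ and $\nu(j-1)$. By Lemma 3.3(a), replacing $\alpha_k$ by $\alpha_{k+1}$ can only increase these values.

By (3.18), Lemma 3.6(a) applies with $i=j$ throughout the stage. Thus
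$$N_k^{-1}\exp\Big(c_1\theta_j\sum_{T_j\le l<k}\alpha_l^2\Big),$$
stopped at the end of the stage, is a supermartingale. Its initial value is at most $C/b_{j-2}$. Its final value is at least $c/(\theta_jb_{j-2})$ on (F2), and at least $ce^{26j}/r_j$ on (F3). Since $r_j/b_{j-2}\le2^{25j}$, Markov's inequality bounds both probabilities by $C2^{-j}$.

For the other mode, Lemma 3.6(a) applies with $i=j-1$ whenever its amplitude is at most $r_{j-1}/2$. Otherwise $1/N'_{k+1}\le C/r_{j-1}$. In either case,
$$\mathbb E[1/N'_{k+1}\mid z^1,\dots,z^k]\le1/N'_k+C/r_{j-1}.$$
The expected final value of $1/N'$ is therefore at most $Cj8^j/r_{j-1}$. So (F1) has probability at most $Cj8^jb_{j-1}/r_{j-1}\le C2^{-j}$.

The probability of any failure is at most $C2^{-J}$, which is less than $\min\{\epsilon,1\}$ for large $J$. Under the natural ordering the run is deterministic, so no failure occurs. Without failures, (3.18) gives $\|z^k\|\to\infty$, and Lemma 3.5 gives $\|Sz^k\|\to\infty$. ∎

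## 4. Convergence results

We now show that the order in (3.16) cannot be lowered, even for general nonexpansive operators. Monotonicity forces the directions of motion at widely separated step sizes to be nearly orthogonal, and $\mathbb R^n$ has room for only $n$ such directions. Dimension enters in a similar spirit in length bounds for self-contracted curves [10, 7].

In this section Assumption 1 holds, and $c,C$ depend only on $n$ and $B$. The step sizes are nonincreasing and tend to zero. Fix $j_0$ with $2^{-j_0}\le1/(8B)$, and let $k_0$ be the first epoch with $\alpha_k\le2^{-j_0}$. After translating and rescaling, $S0=0$ and $\|z^{k_0}\|\le1$. Put $g_k=Sz^k$ and $D_k=\langle g_k,z^k\rangle$.

For $j\ge j_0$ and $h=2^{-j}$, *level* $j$ consists of the epochs with $h/2<\alpha_k\le h$. Cut each level into consecutive *windows* of $h^{-3}$ epochs, the last possibly shorter. For a window $I$, define
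$$R=\max\Big\{1,\max_{k_0\le k\le\min I}\|z^k\|\Big\},\qquad G_k=\frac{g_k}{hR},\qquad d_k=\frac{D_k}{h^2R^2},\qquad[X]_I=h^3\sum_{k\in I}X_k .$$
The *activity* of $I$ is $a_I=[\|G\|]_I$. Since $\sum_{k\in I}\alpha_k^3\le1$, (2.5) and (2.2) give
$$\|z^k\|,\|z^{k+1}\|\le CR\quad(k\in I),\qquad[d]_I\le C,\qquad[\|G\|^2]_I\le C,\qquad a_I\le C. \tag{4.1}$$

**Lemma 4.1.** *For every window $I$ and every $y\in\mathbb R^n$,*
$$[\,|\langle G,y\rangle|\,]_I\le C\Big(hR+h\|y\|+\frac{\langle Sy,y\rangle}{hR}+\frac{\|Sy\|}h\Big).$$

*Proof.* Monotonicity gives $\langle g_k,y\rangle\le U_k:=D_k+\langle Sy,y\rangle+CR\|Sy\|$. Since $U_k\ge0$, we have $|\langle g_k,y\rangle|\le2U_k-\langle g_k,y\rangle$. Telescoping Lemma 2.1 and using (4.1) gives $\|\sum_I\alpha_kg_k\|\le CR$. As $\sum_I\alpha_k\le h^{-2}$,
$$\sum_I\alpha_k|\langle g_k,y\rangle|\le C\big(R^2+h^{-2}\langle Sy,y\rangle+h^{-2}R\|Sy\|+R\|y\|\big).$$
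Multiply by $2h/R$ and use $\alpha_k>h/2$. ∎

**Lemma 4.2.** *There are $b_0,C_3>0$, depending only on $n$ and $B$, as follows. Let $0<b\le b_0$, and let $I$ be a window with $h\le b^9$ and $a_I\ge C_3b$. Let $v_1,\dots,v_r$, where $0\le r\le n$, be unit vectors with $[\,|\langle G,v_i\rangle|\,]_I\le b^2$. Then $I$ contains iterates $y,y'$ such that*
$$\|y-y'\|\ge cb^4R,\qquad\langle Sy,y\rangle+\langle Sy',y'\rangle\le\frac{Ch^2R^2}{b^2},\qquad\frac{|\langle y-y',v_i\rangle|}{\|y-y'\|}\le Cb .$$

*Proof.* Put $t=\lceil b^3h^{-2}\rceil$. Obtain $I'$ from $I$ by deleting the first $\lceil b^2h^{-3}\rceil$ and the last $t$ epochs. By Cauchy–Schwarz and (4.1), the deleted epochs contribute at most $Cb$ to $a_I$.

By (2.6), $\|G_k\|\le C\|G_l\|$ for $l\le k$ in $I$. With (4.1), this gives $\|G_k\|\le C/b$ after the initial deleted segment. Summing (2.6) from that point on gives
$$\sum\|G_{k+1}-G_k\|^2\le Ch/b^2,\qquad\text{hence}\qquad\sum\|G_{k+1}-G_k\|\le\frac C{hb}.$$
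Thus $o_k=\sum_{l=k}^{k+t-1}\|G_{l+1}-G_l\|$ satisfies $h^3\sum_{I'}o_k\le Cb^2$. For large $C_3$,
$$h^3\sum_{k\in I'}\Big(\|G_k\|-b-\frac{o_k}b-b(d_k+d_{k+t})-\frac1b\sum_i|\langle G_k,v_i\rangle|\Big)\ge a_I-Cb>0 .$$
Choose $k$ with a positive summand. Then
$$\|G_k\|>b,\qquad o_k<b\|G_k\|,\qquad d_k+d_{k+t}\le C/b^2,\qquad|\langle G_k,v_i\rangle|<b\|G_k\| .$$
Take $y=z^k$ and $y'=z^{k+t}$. By Lemma 2.1,
$$y-y'=hR\Big(\sum_{l=k}^{k+t-1}\alpha_l\Big)(G_k+e'),\qquad\|e'\|\le(b+2Bh)\|G_k\| .$$
The sum of the step sizes is at least $b^3/(2h)$. All three claims follow for small $b_0$. ∎

Call a window *tame* if $R\le h^{-1/2}$. Let $\bar a_j$ be the largest activity of a tame window at level $j$, or zero if there is none.

**Lemma 4.3.** *We have $\sum_j\bar a_j\le C_*$, where $C_*$ depends only on $n$ and $B$.*

*Proof.* Let $b$ be small. Suppose that there are $n+1$ tame windows with activities at least $C_3b$ and scales satisfying $h_0\le b^9$ and $h_{i+1}\le b^9h_i$. We apply Lemma 4.2 to them from the last to the first. Each application produces a unit vector $v=(y-y')/\|y-y'\|$, which is supplied to all subsequent applications.

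To check the hypothesis, let $v$ come from a window with parameters $h',R'$, and let $I$ be an earlier one of the chosen windows. Then $1\le R\le R'\le1/h'$. By (2.2), $\|Sy\|$ and $\|Sy'\|$ are at most $Ch'R'/b$. Applying Lemma 4.1 to $y$ and $y'$ gives
$$[\,|\langle G,v\rangle|\,]_I\le\frac C{b^4}\Big(h+\frac{h'^2R'}{b^2hR}+\frac{h'}{bh}\Big)\le Cb^3\le b^2 .$$

We obtain $n+1$ unit vectors whose pairwise inner products have absolute value at most $Cb<1/n$. Their Gram matrix is nonsingular, which is impossible in $\mathbb R^n$.

Take $b=2^{-i}$. For all sufficiently large $i$, at most $9i(n+1)$ levels have $\bar a_j\ge C_32^{-i}$. Together with $\bar a_j\le C$, this bounds the sum. ∎

**Theorem 4.4.** *Under Assumption 1, there is $\varepsilon>0$, depending only on $n$ and the condition number of $M$, as follows. Let $(\alpha_k)\subset(0,1]$ be nonincreasing, with $\sum\alpha_k=\infty$ and*
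$$\alpha_k\le\varepsilon\Big(\frac{\log k}k\Big)^{1/3}\qquad\text{for all large }k.$$
*Then $Sz^k\to0$ for every starting point and every sequence of orderings. If $\operatorname{zer}(S)$ is bounded, then also $\operatorname{dist}(z^k,\operatorname{zer}(S))\to0$. In particular, $z^k$ converges when the solution is unique.*

*Proof.* Choose $\varepsilon\le1$ with $24BC_*\varepsilon^3\le\frac12\log2$, and take $j_0$ large.

*All windows are tame.* If $k$ is the last epoch of level $j$, then $h^3k\le8\varepsilon^3\log k$. Hence $k\le h^{-4}$, and the number of windows at level $j$ is at most
$$1+h^3k\le1+32\varepsilon^3j\log2\le24\varepsilon^3j .$$
By (2.3), passing through a window multiplies $R$ by at most $1+Ba_I$. Suppose that all windows before a given one at level $j$ are tame. Lemma 4.3 then gives
$$\log R\le24B\varepsilon^3j\,C_*\le\tfrac j2\log2,$$
so that window is tame too. By induction and (4.1),
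$$\|z^k\|\le C\alpha_k^{-1/2}\qquad(k\ge k_0). \tag{4.2}$$

*The residual.* If $k_0\le l\le k$ and $\sum_{i=l}^k\alpha_i^3\le2$, then (2.5) and (2.6) give
$$\|g_k\|^2\sum_{i=l}^k\alpha_i\le C\sum_{i=l}^k\alpha_i\|g_i\|^2\le C\|z^l\|^2 .$$
If $\sum\alpha_i^3<\infty$, fix a large $l$ and let $k\to\infty$ to obtain $g_k\to0$. Otherwise, choose the largest $l=l(k)$ with $\sum_{i=l}^k\alpha_i^3\ge1$. Then $l\to\infty$ and $\sum_{i=l}^k\alpha_i\ge\alpha_l^{-2}$. By (4.2), $\|g_k\|^2\le C\alpha_l\to0$.

*The distance.* Suppose that the closed convex set $\operatorname{zer}(S)$ is bounded, and fix $r>0$. By compactness, $c_r=\min\|Sy\|^2/(2r)$ is positive, where the minimum is over points at distance $r$ from this set.

Let $z$ have distance $\varrho\ge r$ and projection $z^*$. Let $y$ be the point of the segment $[z^*,z]$ at distance $r$ from $z^*$. Monotonicity and (2.2) give
$$\langle Sz,z-z^*\rangle\ge\frac\varrho r\langle Sy,y-z^*\rangle\ge c_r\varrho .$$
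Write $\varrho_k=\operatorname{dist}(z^k,\operatorname{zer}(S))$. By (4.2), $\alpha_k^2\varrho_k\to0$. For large $k$, (2.5) therefore gives $\varrho_{k+1}^2\le\varrho_k^2-\alpha_kc_rr/4$ if $\varrho_k\ge r$, and $\varrho_{k+1}\le2r$ otherwise. Since $\sum\alpha_k=\infty$, we get $\limsup\varrho_k\le2r$. Finally, let $r\to0$. ∎

Theorems 3.7 and 4.4 both apply to the problem of Section 3.3, so the transition occurs on a single problem.

**Corollary 4.5.** *Consider that problem with $\eta\gamma<1$, the natural ordering, and*
$$\alpha_k=\min\Big\{1,\ a\Big(\frac{\log(k+2)}{k+2}\Big)^{1/3}\Big\}.$$
*For small $a>0$, Algorithm 1 converges to the solution from every starting point. For large $a$, its iterates and residuals tend to infinity from a nonempty open set.*

## 5. Conclusion

Fixed step sizes do not ensure convergence of cyclic or shuffled primal-dual coordinate updates, even with three scalar coordinates and a unique solution. In finite dimension, nonincreasing step sizes have a threshold of order $(\log k/k)^{1/3}$, both for driving the residual to zero and for finding a unique solution. A smooth convex problem in two variables attains it.

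The constants $\varepsilon$ and $\Gamma$ are not matched. Also, our functions $f$ couple the dual coordinates, so the examples make no claim about the separable test problems in [4].
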